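# Proof-of-Learning without Prover Stakes: Sharp Verification Bounds under Bounded Hazard Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Proof-of-Learning (PoL) replaces the hash puzzle of a blockchain with a training task. Zhao et al. showed that a rational prover with no stake trains all $T$ stages of such a task honestly if $O(\log T)$ random stages are verified. They assume that the mining competition has hazard rate at most $\lambda$ and that a verified dishonest stage is caught with probability at least $\kappa$.

We prove that, for the same mechanisms and under the same model and reward condition, verifying $\alpha\ge(\lambda+1)/\kappa$ stages suffices. For fixed $\lambda$, $\kappa$ and profit margin, the relative overhead therefore drops from $O(\frac{\log T}{T})$ to $O(\frac1T)$. The constant $1$ in $\lambda+1$ cannot be lowered. We also prove nearly matching worst-case lower bounds for adaptive verifiers that see only test outcomes and pay at most the honest reward.

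We then consider provers with several machines, who are outside the earlier model. Against them, the earlier mechanisms need $\Omega(T)$ verified stages when the hazard rate is a positive constant. We give a mechanism, built on proofs of sequential work, that needs only $\lceil\lambda+1\rceil$ stages at any profitable reward. This guarantee holds up to a negligible error, for query-bounded provers, when hashing and training are ideal oracles and fewer than a quarter of the verifiers deviate.

## 1 Introduction

Proof-of-Work blockchains obtain their security from computation that has no other use. Proof-of-Useful-Work (PoUW) aims to spend that computation on valuable problems, and model training is a natural candidate. A PoL mechanism for this purpose should have three properties:

1. **Security.** A prover should gain nothing by skipping part of the training.
2. **Efficiency.** Verification should cost a small fraction of the training.
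3. **Open participation.** A prover should not have to lock capital in order to mine.

Zhao et al. [12] approach the first property through *incentive security*. The prover commits to checkpoints for $T$ stages, and verifiers replay $\alpha$ random stages. Let $\beta$ be the ratio of training cost to reward. Without a stake, their main theorem requires a condition on the reward together with

$$
\alpha\ \ge\ \max\left\{\frac{2(\lambda+\beta)}{\beta\kappa},\ \frac{2\ln(T/\beta)}{\kappa}\right\}. \tag{1}
$$

They obtain a bound independent of $T$ by introducing a stake. This leaves the following question.

> **The cost of open participation.** How many stages must be verified when provers race against each other and can lose nothing beyond the reward?

Our contributions are as follows.

1. **A sharp main theorem.** In the model of [12], and under its reward condition, (1) can be replaced by $\alpha\ge(\lambda+1)/\kappa$. This threshold is always at most half of (1), and it involves neither $T$ nor $\beta$ (Theorem 1).
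2. **Lower bounds.** We bound the number of tests made by any adaptive verifier that sees only test outcomes and pays at most the honest reward. When the hazard rate equals $\lambda$ during the last stage and $T\ge\lambda^2$, our sample size is optimal among these verifiers up to an additive $1+\frac{3}{2\kappa}$ (Theorem 2).
3. **A test that never misses.** A small change to the capture-the-flag protocol of [12] gives $\kappa=1$ when at most $f$ of $4f+2$ verifiers deviate, with no extra work per verifier. Any profitable reward then suffices (Proposition 3). Following the test remains a best response to honest peers and an honest prover, under the payment and information assumptions of Proposition 6.
4. **Parallel provers.** At a constant hazard rate $\lambda>0$, a prover with two machines profits from cheating in the zero-stake mechanisms of [12] unless $\alpha>T\tanh(\lambda/4)$ (Theorem 4). In an ideal-oracle model, our tree-seeded mechanism needs only $\alpha\ge\lambda+1$ against any number of machines, up to a negligible error for query-bounded provers (Theorem 5).

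Sections 4 and 5 describe the mechanisms, Section 6 states the guarantees, and Section 7 evaluates the bounds. All proofs are in Appendix A.

## 2 Background and Related Work

### 2.1 PoL in the Literature

Jia et al. [7] introduced checkpoint-based proofs of learning, and Fang et al. [6] exposed obstacles to making them secure against arbitrary adversaries. The closest work to ours is that of Zhao et al. [12]. We take from it the incentive model, the use of prescribed seeds, the capture-the-flag (CTF) protocol and its payment rule, and the bound (7) on the probability of passing verification.

Cao et al. [3] adapt that framework to miners who lock deposits and receive different tasks, and give a sufficient condition for honest training there. Su et al. [11] also combine sampled verification of training with deposits.

### 2.2 Sampling against Rational Provers

Sampling from a Merkle commitment to outsourced work appears in Du et al. [5], and Belenkiy et al. [1] study rewards and fines for outsourced computation. Le et al. [8] show that one test suffices when there is no race and tests never miss. Their condition permits a zero deposit, so incentive security in the case $\lambda=0$, $\kappa=1$ is already known. The difficulty in Theorem 1 comes from the race, which can make the prover's utility non-convex, together with tests that can miss.

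Campanelli and Gennaro [2] observed that fast incorrect answers can be profitable in rational proofs, and proposed tying rewards to invested work. The guarantee in Theorem 5 has a similar proportional form.

### 2.3 Proofs of Sequential Work

A spot-checked hash chain can be cut and computed in parallel. This known weakness motivates the proofs of sequential work of Mahmoody et al. [9] and of Cohen and Pietrzak [4]. Our seed rule is the tree dependency of [4], and our ordering argument adapts theirs. Merkle trees have also been used to commit to training checkpoints [10]. What we add is the use of the tree to seed training, together with an incentive analysis of the race for arbitrary schedules.

| Result | Setting | Sufficient $\alpha$ | Reward condition |
|---|---|---|---|
| Zhao et al. [12] | Race, sequential prover | Eq. (1) | $\delta>(1-\kappa)^\alpha$ |
| Le et al. [8] | No race, $\kappa=1$ | $1$ | $\delta>0$ |
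| Theorem 1 | Race, sequential prover | $\lceil(\lambda+1)/\kappa\rceil$ | $\delta>(1-\kappa)^\alpha$ |
| Theorem 5 | Race, parallel prover, ideal oracles, split test | $\lceil\lambda+1\rceil$ | $\delta>0$ |

*Table 1: Guarantees without a prover stake. The margin $\delta$ is the honest expected profit divided by the reward.*

## 3 Preliminaries

### 3.1 Modeling of Training and Verification

A task consists of $T\ge2$ stages, public initial weights $W_0$, and a fresh seed $\phi$ bound to the prover's identity. Stage $t$ computes $W_t$ deterministically from $W_{t-1}$ and a stage seed, at cost $M/T$, where $M>0$. We write $\lvert\mathcal W\rvert$ for the model size.

The prover commits to $W_1,\dots,W_T$. A uniformly random set of $\alpha\le T$ stages is then drawn and tested, and she is accepted if every test passes. The test is **$\kappa$-sound**, for $\kappa\in(0,1]$, if honest stages always pass and sampled dishonest stages fail independently, each with probability at least $\kappa$.

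The basic mechanism of [12] has a trusted verifier and $\kappa=1$. Its full mechanism has $\kappa=1/2$ when all verifiers follow the protocol. In both, all stage seeds can be computed before training starts.

### 3.2 Modeling of Prover's Incentive

We normalize time so that honest training takes one unit. Let $P(x)>0$ be the probability that no competitor has finished by time $x$. Thus $P$ is non-increasing and $P(0)=1$. We say that $P$ has **hazard rate at most $\lambda$** if

$$
P(y)\ge e^{-\lambda(y-x)}P(x)\qquad\text{for all }x\le y. \tag{2}
$$

For differentiable $P$, this is the assumption $P'/P\ge-\lambda$ of [12].

A prover who finishes first receives $R>0$ if accepted and pays $\gamma R$ otherwise. The case $\gamma=0$ requires no stake. Dishonest stages take no time and cost nothing, and she stops working once a competitor finishes.

Suppose she trains a fraction $\rho\in\{0,\frac1T,\dots,1\}$ of the stages honestly. Let $Q(\rho)$ be her largest probability of being accepted. Her expected utility is

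$$
u(\rho)=RP(\rho)\big((1+\gamma)Q(\rho)-\gamma\big)-M\int_0^\rho P(x)\,dx. \tag{3}
$$

We put $\beta=M/R$ and define the **margin**

$$
\delta=\frac{u(1)}R=P(1)-\beta\int_0^1P(x)\,dx .
$$

**Definition 1** ([12]). A mechanism is *individually rational* (IR) if $u(1)>0$. It is *basic incentive-secure* (BIS) if $u(\rho)<u(1)$ for every $\rho<1$. It is *$\gamma$-IR-BIS* if both hold with penalty parameter $\gamma$.

The reward condition in the main theorem of [12], with its denominator cleared, is

$$
\delta>(1-\kappa)^\alpha. \tag{4}
$$

### 3.3 Threat Model

**Sequential provers.** These are the provers of Section 3.2 and of [12]. They use one machine and never pause.

**Parallel provers.** A parallel prover may run any number of stage computations at once, and may pause or abort them. Each takes time $1/T$ and costs $M$ per unit of running time. She submits at most one certificate. The competitors' finishing time is independent of her computation, and she learns nothing about it until it occurs. Here $P$ is defined on $[0,\infty)$.

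Pausing can benefit an honest prover too, so the benchmark must allow it. An *honest schedule* is a submission time $\tau$ together with a set $S\subseteq[0,\tau]$ made of $T$ non-overlapping intervals of length $1/T$. Define

$$
U^*=\sup_{(S,\tau)}\Big\{RP(\tau)-M\int_SP(x)\,dx\Big\}\ \ge\ u(1). \tag{5}
$$

For our positive result on parallel provers, we must exclude shortcuts in the training itself. We use an idealization in the spirit of the unique inner state assumption of [1].

**Definition 2** (Ideal-oracle model).

- The hash function $H$ is a random oracle with $\ell$-bit outputs. Its queries are free and instantaneous.
- Stages are computed by an oracle $\mathsf{Tr}(t,W,r)$, at the time and cost given above. Its values on distinct inputs are independent of each other and of $H$. Each takes any given value with probability at most $2^{-\ell}$. An aborted call reveals nothing.
- The prover learns about the oracles only through queries. Queries before time $0$ are free, but no hash query before time $0$ contains $\phi$.

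Only Theorem 5 uses this model.

## 4 Split Flag Test for Untrusted Verifiers

In the CTF protocol, each stage has a secret type $b\in\{0,1,2\}$ that selects one of three seeds. The prover commits to the types. Type $0$ is normal, and types $1$ and $2$ are *flags* that verifiers are paid to identify. As in [12], we take the three seeds to give distinct outputs.

If the normal seed fails, a verifier in [12] tries one flag at random and infers the type by elimination. On a dishonest stage, her report therefore matches a claimed flag half of the time. We remove this coin toss. A committee of $n=4f+2$ verifiers is divided into groups $1$ and $2$ of equal size, and each group is assigned a flag.

**Algorithm 1: Test of stage $t$ by a verifier in group $i$**

1. If the opening of $W_{t-1}$ or $W_t$ is missing or does not match the commitment, report "Invalid".
2. Otherwise, replay the stage with type $0$. If the result is $W_t$, report $0$.
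3. Otherwise, replay it with type $i$. Report $i$ if the result is $W_t$, and $3-i$ if it is not.

All reports are committed before any report or type is revealed. A *quorum* is a set of $3f+2$ equal reports. The stage passes if a quorum reports the type that the prover committed to.

Payments follow [12]. A verifier who agrees with a quorum receives $0$ for a normal report and $R_1$ for any other report. Every other verifier pays $2R_1$.

## 5 Tree-Seeded Mechanism for Parallel Provers

### 5.1 Generation of PoL Certificate

Fix a binary tree of depth $d=\lceil\log_2T\rceil$ with leaves $1,\dots,T$ from left to right. Each internal node $v$ has two children, $v0$ and $v1$. The labels are

$$
c_t=H(\mathtt{leaf},t,W_t),\qquad c_v=H(\mathtt{node},v,c_{v0},c_{v1}).
$$

Let $L_t$ list the labels of the left siblings of the nodes on the path from the root to leaf $t$. The subtrees of these siblings partition $\{1,\dots,t-1\}$. The seed of type $b$ for stage $t$ is

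$$
r_t^{(b)}=H(\mathtt{seed},\phi,t,b,L_t).
$$

Each seed thus depends on every earlier checkpoint.

**Algorithm 2: Prover's protocol**

1. Commit to a short secret key. Derive from it pseudorandom types $b_t$, equal to $0,1,2$ with probabilities $1-\eta,\frac\eta2,\frac\eta2$.
2. For $t=1,\dots,T$, compute $W_t=\mathsf{Tr}(t,W_{t-1},r_t^{(b_t)})$. Then compute $c_t$ and the labels of all subtrees that are now complete.
3. Post the root label.

### 5.2 Verification

After the root is posted, $\alpha$ stages are drawn with fresh public randomness. For each sampled stage $t$, the prover broadcasts $W_{t-1}$ and $W_t$ with their authentication paths. The public $W_0$ needs no path. The path of leaf $t$ contains $L_t$, so the verifiers can compute the seeds and run Algorithm 1.

For a fixed committee, and counting a hash as one word, the communication is $O(\alpha(\lvert\mathcal W\rvert+\log T))$. With constant $\alpha$ this is $O(\lvert\mathcal W\rvert+\log T)$, compared with $O(T+\lvert\mathcal W\rvert\log T)$ for the zero-stake result of [12].

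## 6 Theoretical Incentive Security Analysis

### 6.1 Prover's Incentive Security

Our main theorem says that, once $\alpha\kappa\ge\lambda+1$, partial cheating earns at most a weighted average of the honest utility and the bound $(1-\kappa)^\alpha R$ for doing no work.

**Theorem 1** (Main Theorem). *Consider a sequential prover, a $\kappa$-sound test, and $\gamma=0$. Suppose that $P$ has hazard rate at most $\lambda$ on $[0,1]$ and that*

$$
\alpha\ge\frac{\lambda+1}{\kappa}.
$$

*Then every $\rho$ satisfies*

$$
u(\rho)\le w(\rho)\,u(1)+\big(1-w(\rho)\big)(1-\kappa)^\alpha R,
\qquad w(\rho)=\frac{\int_0^\rho P}{\int_0^1P}. \tag{6}
$$

*In particular, the mechanism is $0$-IR-BIS under the reward condition (4). For $\gamma>0$, the corresponding statements hold with $\alpha$ replaced by $(1+\gamma)\alpha$ in the threshold, in (4) and in (6).*

The proof is in Appendix A.1. For a given margin $\delta>0$, it therefore suffices to verify

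$$
\alpha_0=\max\left\{\left\lceil\frac{\lambda+1}{\kappa}\right\rceil,\ \left\lfloor\frac{\ln\delta}{\ln(1-\kappa)}\right\rfloor+1\right\}
$$

stages, for every $T\ge\alpha_0$. The second entry is omitted when $\kappa=1$.

The dependence on competition also improves. For $P(x)=e^{-\lambda x}$ with $\lambda>0$, IR forces $\beta<\lambda/(e^\lambda-1)$, so (1) demands $\alpha>2e^\lambda/\kappa$. If the reward exceeds its break-even value by a fixed factor, then $\delta=\Theta(e^{-\lambda})$, and $\alpha_0=O((\lambda+1)/\kappa)$.

### 6.2 Lower Bounds on Verification

A **sampling verifier** chooses stages to test in any randomized and adaptive way, possibly with repetition. A test of an honest stage passes. Each test of a dishonest stage fails independently with probability exactly $\kappa$. The verifier sees only these outcomes, and in particular does not use the submission time. It pays $R$ if all its tests pass, and any amount in $[0,R]$ otherwise.

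**Theorem 2.** *Suppose that a sampling verifier makes honest training profitable and strictly optimal for a sequential prover. Let $A$ be its expected number of tests on an honest certificate.*

*(a) If $\kappa<1$, then $A>\ln\delta/\ln(1-\kappa)$.*

*(b) If $P'=-\lambda P$ on $[1-\frac1T,1]$, then $A>\frac{\lambda+\beta}{\kappa}\left(1-\frac{\lambda}{2T}\right)$.*

*Moreover, for every $\kappa\in(0,1]$ and $c<1$, the $0$-IR-BIS conclusion of Theorem 1 becomes false if $\lambda+1$ is replaced by $\lambda+c$.*

The proof is in Appendix A.2. In the setting of (b) with $T\ge\lambda^2$, we get $A>(\lambda-\frac12)/\kappa$. Together with (a), this gives $\alpha_0<A+1+\frac3{2\kappa}$.

### 6.3 Prover's Collusion-Proofness

By Theorem 2(a), tests that can miss become expensive as the margin shrinks. The split test avoids this cost.

**Proposition 3.** *If at most $f$ of the $4f+2$ verifiers deviate from Algorithm 1, possibly in collusion with the prover, then the split test is $1$-sound. Hence, for a sequential prover, hazard rate at most $\lambda$ and $\alpha\ge\lambda+1$, the mechanism is $0$-IR-BIS if and only if $\delta>0$.*

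The proof is in Appendix A.3.

### 6.4 Incentive Security against Parallel Provers

With seeds known in advance, one false checkpoint can halve the training time.

**Theorem 4.** *Consider either mechanism of [12], with $T$ even, $P(x)=e^{-\lambda x}$, $\lambda>0$ and $\delta>0$. If*

$$
(1+\gamma)\alpha\le T\tanh(\lambda/4),
$$

*then a dishonest prover with two machines earns strictly more than $U^*$.*

The proof is in Appendix A.4. The theorem does not contradict [12], where provers are sequential.

For the tree-seeded mechanism, the *committed weights* are those obtained by following the prover's hash queries down from the posted root. A stage is *valid* if its committed output results from training its committed input with one of its three seeds. Appendix A.5 gives the formal definition. If every stage is valid, the certificate is a complete training run from $W_0$.

**Theorem 5.** *Consider the tree-seeded mechanism in the ideal-oracle model, with $\gamma=0$ and $\delta>0$. Suppose that $P$ has hazard rate at most $\lambda$ on $[0,\infty)$, that $\alpha\ge\lambda+1$, and that at most $f$ of the $4f+2$ verifiers deviate.*

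*Let a parallel prover and the deviating verifiers make at most $N$ oracle queries in total, where $N\ge4T$. Let $\rho$ be the random fraction of valid stages in the certificate she would submit if no competitor finished, with $\rho=0$ if she would submit none. Then her expected utility is at most*

$$
\mathbb E[\rho]\,U^*+\varepsilon R,
\qquad \varepsilon=(d+3)\big(N+6T+2\alpha(d+1)\big)^2\,2^{-\ell}.
$$

*Honest training on any schedule earns at least that schedule's value in (5), minus $\varepsilon R$.*

The proof is in Appendix A.5. Up to $\varepsilon R$, a prover who completes a given share of the task earns at most that share of the best honest profit, however many machines she owns.

### 6.5 Verifier's Incentive Security

Finally, we check that the split test still pays verifiers to do their work when nobody cheats.

**Proposition 6.** *Suppose that the prover and all other verifiers follow the protocol. Suppose also that, from a verifier's viewpoint, stage types are independent with probabilities $1-\eta,\frac\eta2,\frac\eta2$, and that she learns about them only through replays costing $M/T$ each. If $0<\eta\le\frac12$ and $\eta R_1>(1+\eta)M/T$, then Algorithm 1 is a best response. Its expected utility per sampled stage is $\eta R_1-(1+\eta)M/T>0$.*

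The proof is in Appendix A.6. The best response is not unique, since trying the other group's flag is equally good against an honest prover.

## 7 Numerical Demonstration

Table 2 evaluates the bounds for a sequential prover with $T=1000$, $\gamma=0$ and $P(x)=e^{-\lambda x}$. The last column uses the split test, and the other bounds use $\kappa=1/2$. The first row has the values of $T$ and $\beta$ used in the experiments of [12].

| $\lambda$ | $\beta$ | $\delta$ | Required by (1) | Theorem 1 | Lower bound (Theorem 2) | Split test |
|---|---|---|---|---|---|---|
| 0 | 0.5 | 0.5 | 31 | 2 | 2 | 1 |
| 3 | 0.1 | 0.0181 | 124 | 8 | 7 | 4 |
| 5 | 0.02 | 0.0028 | 1004 (exceeds $T$) | 12 | 11 | 6 |

*Table 2: Integer numbers of sampled stages, computed from the formulas.*

## 8 Discussion

For fixed $\lambda$, $\kappa$ and margin, incentive security in the model of [12] needs neither a prover stake nor a sample that grows with the task. In the ideal-oracle model, tree seeding extends this conclusion to parallel provers.

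The results have the following limits:

- We do not prove that real training behaves like the oracle of Definition 2. Both that model and the cost model of [12] exclude false checkpoints that make later stages cheaper.
- The split test tolerates fewer than a quarter of deviating verifiers. The majority vote of [12] tolerates a larger share at a smaller $\kappa$. Verifiers face penalties in both designs.
- The lower bounds apply to sampling verifiers. A mechanism that uses further information, such as submission times or the total number of flags, may do better.

Whether submission times can remove the dependence on $\lambda$ when hardware speeds are private is a question for future work.

## Appendix A: Omitted Proofs

Throughout, put $\psi(x)=x/(1-e^{-x})$ for $x>0$ and $\psi(0)=1$. Then $1/\psi(x)=\int_0^1e^{-xy}\,dy\ge1-x/2$. Since $\psi(x)=\frac x2+\frac x2\coth\frac x2$, we also have $\psi(x)\ge\max\{1+\frac x2,\,x\}$.

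### A.1 Proof of Theorem 1

The key step compares the average slope of the passing bound before $\rho$ with a discounted slope after $\rho$.

**Lemma 7.** *Let $\lambda\ge0$, $\kappa\in(0,1]$, $a=\lambda+1$ and $p=a/\kappa$. Put $z(x)=1-\kappa+\kappa x$ and $q(x)=z(x)^p$. For $\rho\in(0,1)$, write $s=1-\rho$ and $\Phi=\int_0^se^{-\lambda y}\,dy$. Then*

$$
\frac{q(\rho)-q(0)}{\rho}\ \le\ a^s z(\rho)^{p-1}\ \le\ \frac{e^{-\lambda s}-q(\rho)}{\Phi}.
$$

*Proof.* Write $\theta=1-\kappa$. Note that $p\ge1$ and $q'=az^{p-1}$.

**(i) The first inequality.** We claim that

$$
z(x\rho)\le z(\rho)\,z(x)^\rho\qquad\text{for }x\in[0,1].
$$

If $\theta=0$, this says $x\le x^\rho$. If $\theta>0$, let $h(y)=\ln z(xy)-\ln z(y)$. Since $z(xy)\ge xz(y)$,

$$
h''(y)=\kappa^2\left(\frac1{z(y)^2}-\frac{x^2}{z(xy)^2}\right)\ge0 .
$$

We have $h(0)=0$ and $h(1)=\ln z(x)$. Convexity gives $h(\rho)\le\rho\ln z(x)$, which is the claim.

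Also, $\int_0^1z(x)^{p-1}dx=(1-\theta^p)/a\le1/a$. The claim and Jensen's inequality now give

$$
\frac{q(\rho)-q(0)}\rho=a\int_0^1z(x\rho)^{p-1}dx
\le a\,z(\rho)^{p-1}\left(\int_0^1z(x)^{p-1}dx\right)^{\rho}
\le a^{s}z(\rho)^{p-1}.
$$

**(ii) The second inequality.** Integrating the derivative of $e^{-\lambda y}q(\rho+y)$ over $[0,s]$ gives

$$
e^{-\lambda s}-q(\rho)=\int_0^se^{-\lambda y}z(\rho+y)^{p-1}\big(1+\lambda\kappa(s-y)\big)\,dy .
$$

On $[\rho,1]$, the logarithmic derivative of $z^{p-1}$ is $(\lambda+\theta)/z\ge\lambda+\theta$. Hence

$$
e^{-\lambda y}z(\rho+y)^{p-1}\ge z(\rho)^{p-1}e^{\theta y}\ge z(\rho)^{p-1}(1+\theta y).
$$

Let $\nu=\min\{1,\lambda\}$, so that $\theta+\lambda\kappa\ge\nu$. We obtain

$$
\begin{aligned}
e^{-\lambda s}-q(\rho)&\ge z(\rho)^{p-1}\int_0^s\big(1+\theta y+\lambda\kappa(s-y)\big)\,dy\\
&\ge z(\rho)^{p-1}\,s\left(1+\frac{\nu s}2\right)
\ \ge\ z(\rho)^{p-1}\,s\left(1+\frac\nu2\right)^s ,
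\end{aligned}
$$

where the last step is Bernoulli's inequality. By Jensen's inequality,

$$
\Phi=s\int_0^1(e^{-\lambda x})^s\,dx\le s\,\psi(\lambda)^{-s}.
$$

It remains to show that $(1+\frac\nu2)\psi(\lambda)\ge1+\lambda$. The left side is at least $(1+\frac\lambda2)^2$ for $\lambda\le1$, at least $\frac32(1+\frac\lambda2)$ for $1\le\lambda\le2$, and at least $\frac32\lambda$ for $\lambda\ge2$. Each expression is at least $1+\lambda$ on its range. ∎

We now prove the theorem.

**Step 1: The probability of passing.** We recall the argument of [12]. For an upper bound, we may treat each test as *effective* independently with probability $\kappa$, and let a dishonest stage fail exactly when its test is effective. Given that $j$ tests are effective, their stages form a uniform $j$-subset. They are all honest with probability $\binom{\rho T}{j}/\binom Tj\le\rho^j$. Averaging over $j$ gives

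$$
Q(\rho)\le(1-\kappa+\kappa\rho)^\alpha. \tag{7}
$$

Put $p=(1+\gamma)\alpha$ and $q(x)=(1-\kappa+\kappa x)^p$. Bernoulli's inequality gives $(1+\gamma)x-\gamma\le x^{1+\gamma}$ for $x\ge0$. Therefore (3) and (7) imply

$$
u(\rho)\le RP(\rho)q(\rho)-M\int_0^\rho P. \tag{8}
$$

**Step 2: The weighted average.** Condition (2) remains true when $\lambda$ increases, so we may assume $p\kappa=\lambda+1$. Inequality (6) is trivial at $\rho=1$ and follows from (8) at $\rho=0$. For $0<\rho<1$, take $s$ and $\Phi$ as in Lemma 7, and write

$$
I_1=\int_0^\rho P,\qquad I_2=\int_\rho^1P,\qquad F=P(\rho)q(\rho),\qquad m=\frac{q(\rho)-q(0)}\rho\ge0 .
$$

Since $P(\rho)\le1$ and $I_1\ge\rho P(\rho)$,

$$
F-q(0)\le P(\rho)\big(q(\rho)-q(0)\big)=m\rho P(\rho)\le mI_1. \tag{9}
$$

By (2), $P(\rho+y)\le P(1)e^{\lambda(s-y)}$ for $y\in[0,s]$. Thus $P(\rho)\le P(1)e^{\lambda s}$ and $I_2\le P(1)e^{\lambda s}\Phi$. Lemma 7 gives $q(\rho)+m\Phi\le e^{-\lambda s}$, so

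$$
F+mI_2\le P(1)e^{\lambda s}\big(q(\rho)+m\Phi\big)\le P(1). \tag{10}
$$

Multiply (9) by $I_2$ and (10) by $I_1$, and add. With $w=I_1/(I_1+I_2)$, the result is

$$
F\le(1-w)q(0)+wP(1).
$$

Substituting into (8) gives

$$
u(\rho)\le(1-w)q(0)R+w\big(RP(1)-M(I_1+I_2)\big)=(1-w)(1-\kappa)^pR+w\,u(1).
$$

This is (6).

**Step 3: Incentive security.** The reward condition says $u(1)>(1-\kappa)^pR\ge0$, which gives IR. Since $P>0$, we have $w(\rho)<1$ for $\rho<1$. Hence (6) gives $u(\rho)<u(1)$. ∎

### A.2 Proof of Theorem 2

We may assume $A<\infty$. For fixed coins of the verifier, consider the run in which every test passes. Let $Z$ be the number of tests in this run, and let $Z_t$ be the number made on stage $t$. Then $\mathbb EZ=\sum_t\mathbb EZ_t=A$.

**(a)** A prover who trains nothing wins the race at no cost. She passes every test with probability $\mathbb E(1-\kappa)^Z$, which is at least $(1-\kappa)^A$ by Jensen's inequality. Payments are nonnegative, so strict optimality of honesty forces $(1-\kappa)^A<\delta$. This is (a).

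**(b)** Choose $t$ with $\mathbb EZ_t\le A/T$. A prover who skips only stage $t$ fails some test with probability $\mathbb E[1-(1-\kappa)^{Z_t}]\le\kappa A/T$. Put $x_0=1-1/T$. Strict optimality of honesty gives

$$
P(x_0)\frac{\kappa A}T>P(x_0)-P(1)+\beta\int_{x_0}^1P
=(\lambda+\beta)\int_{x_0}^1P=\frac{(\lambda+\beta)P(x_0)}{T\,\psi(\lambda/T)} .
$$

Now use $1/\psi(x)\ge1-x/2$.

**Sharpness.** It suffices to treat $0<c<1$. Choose an integer $\alpha\ge1/\kappa$ with $(1-\kappa)^\alpha<1-c$. Set $\lambda=\alpha\kappa-c$, and choose $\beta$ with $c<\beta<1-(1-\kappa)^\alpha$. Let the hazard rate $-P'/P$ be $0$ on $[0,1-\frac2T]$, equal to $\lambda$ on $[1-\frac1T,1]$, and linear in between.

As $T\to\infty$, the margin $\delta$ tends to $1-\beta>(1-\kappa)^\alpha$, so (4) holds for large $T$. For large $T$ we also have

$$
\alpha\kappa=\lambda+c<(\lambda+\beta)\left(1-\frac\lambda{2T}\right).
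$$

By (b), sampling $\alpha$ stages with detection probability exactly $\kappa$ is not BIS. ∎

### A.3 Proof of Proposition 3

If a stage is trained with its committed type and opened correctly, every non-deviating verifier reports that type. There are at least $3f+2$ such verifiers, so the stage passes. If the opening is invalid, or the stage matches a different type, the committed type receives at most $f$ reports and the stage fails.

Suppose that the stage matches none of the three seeds. Every non-deviating verifier in group $i$ then reports $3-i$. Any given type is reported by at most one group together with the deviating verifiers. It receives at most $(2f+1)+f<3f+2$ reports, so the stage fails.

Thus $\kappa=1$, and (4) reads $\delta>0$. This condition is sufficient by Theorem 1 and necessary for IR. ∎

### A.4 Proof of Theorem 4

We first show that $U^*=u(1)$. An honest schedule $(S,\tau)$ has $\tau\ge1$ and $\int_SP\ge\int_{\tau-1}^\tau P$, because $P$ is non-increasing. Its value is therefore at most $e^{-\lambda(\tau-1)}u(1)\le u(1)$.

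The attacker chooses an incorrect $W_{T/2}$ at time $0$. One machine trains stages $1,\dots,\frac T2-1$, while the other trains stages $\frac T2+1,\dots,T$ from the invented weights. She submits at time $\frac12$. Only stage $T/2$ is dishonest, so she is rejected with probability at most $\alpha/T$.

Put $y=e^{-\lambda/2}$. Her expected cost is at most $2M(1-y)/\lambda$, and $u(1)=Ry^2-M(1-y^2)/\lambda$. Her utility minus $u(1)$ is thus at least

$$
Ry\left(1-y-\frac{(1+\gamma)\alpha}T\right)-\frac{M(1-y)^2}\lambda .
$$

From $u(1)>0$ we get $M(1-y)^2/\lambda<Ry^2(1-y)/(1+y)$. The difference therefore strictly exceeds

$$
Ry\left(\frac{1-y}{1+y}-\frac{(1+\gamma)\alpha}T\right),
$$

which is nonnegative because $\frac{1-y}{1+y}=\tanh(\lambda/4)$. ∎

### A.5 Proof of Theorem 5

We regard the deviating verifiers as part of the prover. Run her without interruption by a competitor, and let $\tau$ be her submission time. Her actual behavior agrees with this run until a competitor finishes. Given the run, she therefore wins with probability $P(\tau)$, and work scheduled at time $x\in[0,\tau]$ is paid for with probability $P(x)$. Runs without a submission have nonpositive utility and contribute zero to the bounds below.

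**Step 1: Extraction.** Assign the posted label to the root, and proceed downward using the hash queries made before submission.

- If an internal node $v$ has a label that answers a query $(\mathtt{node},v,x,y)$, assign $x$ and $y$ to its children.
- If a leaf $t$ has a label that answers a query $(\mathtt{leaf},t,W)$, set $\widehat W_t=W$.

Use the first such query if there are several, and put $\widehat W_0=W_0$. Whenever $\widehat W_t$ is defined for $t\ge1$, so is the extracted list $\widehat L_t$. Stage $t$ is **valid** if $\widehat W_{t-1}$ and $\widehat W_t$ are defined and, for some $b\in\{0,1,2\}$,

$$
\widehat W_t=\mathsf{Tr}\big(t,\widehat W_{t-1},H(\mathtt{seed},\phi,t,b,\widehat L_t)\big). \tag{11}
$$

**Step 2: A bad event.** For the analysis, evaluate all defined right sides of (11) just after submission, without showing them to the prover. This takes at most $6T$ queries. Then draw the sample, let the prover respond, and check her authentication paths. The whole experiment makes at most $K=N+6T+2\alpha(d+1)$ queries.

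Sample each oracle value when it is first returned. We ignore queries outside the formats of Section 5, whose answers are independent of the other oracle values. Say that a string has *appeared* if it is an earlier answer, the posted root, or a label, weight or seed in a query already issued. Let $B$ be the event that some newly sampled answer has already appeared. Let $B_0\subseteq B$ be the event that this happens before the sample is drawn.

Each query accounts for at most $d+2$ strings, so at most $K(d+3)$ strings ever appear. A union bound gives

$$
\Pr[B]\le K^2(d+3)2^{-\ell}=\varepsilon .
$$

Outside $B$, distinct queries have distinct answers, and the following property holds.

> $(*)$ If the answer to a query occurs as a label, weight or seed in another query, it was first returned before that other query was first issued. If the answer is the posted root, it was first returned before submission.

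Outside $B_0$, both facts hold for the part of the experiment that precedes the sample.

**Step 3: Only valid stages pass.** Outside $B$, every accepted authentication path agrees with the extraction. We show this by induction from the root. At each node, the query that checks the path returns the node's extracted label. That label is either the root or part of a query made before submission. By $(*)$, the checking query was also made before submission. Since answers are distinct, it is the query used in the extraction.

If both paths of a sampled stage are accepted, the verifiers therefore test the extracted weights with the extracted seeds. By the vote count in Appendix A.3, the stage can pass only if it is valid. The sample is independent of everything that precedes it. Conditional on that history, all sampled stages are valid with probability at most $\rho^\alpha$.

**Step 4: Valid stages were computed one after another.** Assume that $B_0$ does not occur. For each valid $t$, fix a type satisfying (11).

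The training query in (11) has answer $\widehat W_t$, which occurs in a leaf query made before submission. By $(*)$, the prover completed that training query before issuing the leaf query. Let $J_t$ be the time interval of her first completed call on this input. Again by $(*)$, the seed query in (11) was answered before $J_t$ began. The seed query contains $\phi$, so $J_t\subseteq[0,\tau]$.

Now let $t<t'$ both be valid. The list $\widehat L_{t'}$ contains the label of a node whose subtree contains leaf $t$. The extraction gives a chain of queries from leaf $t$ up to this node, in which each answer occurs in the next query. The chain continues to the seed query of $t'$, and then to its training query. Applying $(*)$ along the chain shows that $J_t$ ends no later than $J_{t'}$ begins.

Hence $S=\bigcup_{t\text{ valid}}J_t$ consists of $\rho T$ non-overlapping intervals of length $1/T$ in $[0,\tau]$. Given the run, the prover's expected cost is at least

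$$
C:=M\int_SP\ \ge\ M\rho P(\tau). \tag{12}
$$

**Step 5: Comparison with an honest schedule.** Put $s=1-\rho$. The set $S\cup[\tau,\tau+s]$, with submission time $\tau+s$, is an honest schedule. By (2) and the monotonicity of $P$,

$$
U^*\ge RP(\tau)e^{-\lambda s}-C-MsP(\tau).
$$

Multiply by $\rho$, and use (12) and $\rho\le e^{-s}$. Since $\alpha\ge\lambda+1$,

$$
\rho U^*\ge RP(\tau)\rho^{\lambda+1}-\rho C-sC\ge RP(\tau)\rho^\alpha-C. \tag{13}
$$

**Step 6: Conclusion.** By Step 3, acceptance implies that either $B$ occurs, or $B_0$ does not occur and all sampled stages are valid. Costs are always nonnegative, and $U^*\ge u(1)>0$. By (13), the expected utility is at most

$$
R\Pr[B]+\mathbb E\Big[\mathbf 1_{\neg B_0}\big(RP(\tau)\rho^\alpha-C\big)\Big]\le\varepsilon R+\mathbb E[\rho]\,U^* .
$$

Finally, an honest prover makes fewer than $4T$ queries in the formats of Section 5. Outside $B$, the three seeds of each stage give distinct outputs, so she is accepted by Appendix A.3. She thus loses at most $\varepsilon R$ from the value of her schedule. ∎

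### A.6 Proof of Proposition 6

Put $c=M/T$. The hypotheses give $R_1>3c$. Types are independent and payments are additive, so it suffices to consider one stage. All other verifiers report its true type. Our verifier therefore receives $R_1$ for a correct flag, $0$ for a correct normal report, and $-2R_1$ for a wrong report.

Algorithm 1 is always correct and uses $1+\eta$ replays in expectation. It earns $\eta R_1-(1+\eta)c>0$. We compare it with every pure strategy, noting that after a successful replay it is optimal to report the matching type.

**No replay.** Reporting $0$ earns $-2\eta R_1$, reporting a flag earns $(\frac32\eta-2)R_1$, and reporting "Invalid" earns $-2R_1$. All three are negative.

**Type $0$ first.** After a mismatch, the two flags are equally likely. Guessing then earns at most $-R_1/2$, whereas one flag replay determines the type and earns $R_1-c>0$. The best such strategy has the same utility as Algorithm 1.

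**A flag first.** The replay fails with probability $1-\eta/2$. If she then replays again, her expected cost is at least $(2-\frac\eta2)c\ge(1+\eta)c$, and her expected payment is at most $\eta R_1$. If she instead reports $0$, the other flag, or an answer known to be wrong, her overall expected payment is $-\frac\eta2R_1$, $(3\eta-2)R_1$ or $(\frac32\eta-2)R_1$, respectively. These are all negative.

No pure strategy, and hence no mixed strategy, earns more than Algorithm 1. ∎
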